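# $W_Q=I_d$ Costs a Quarter of the Bits: On the Precision of Query-Free Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A change of basis fixes the query matrix of an attention layer to the identity, and in exact arithmetic nothing is lost. We ask what is lost when the residual stream has $b$ bits of precision, modelled by additive noise of size $\sigma=2^{-b}$. For a causal softmax layer with many heads, Gaussian weights and Gaussian tokens, we determine up to constant factors the least mean-square error of *any* query-free layer of the same size, in *any* basis. With learned queries the error is $\sigma^2$. Without them it is $\sigma^{3/2}$ whenever $b\le 2\log_2h$, where $h$ is the number of heads: removing a quarter of the attention parameters removes a quarter of the bits. We also determine the error at every higher precision and when any number of heads keep their queries. For low-rank queries the loss rises to half of the bits. The lower bounds rest on a stability theorem for attention heads whose constants depend on neither the number of heads nor their dimension.

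## 1 Introduction

Karbevski & Mijoski (2026) remove $W_Q$ from multi-head attention by storing $XW_Q$ in the residual stream and multiplying the key and value weights by $W_Q^{-1}$. A random square matrix is invertible, so the reduction is almost surely exact. A random square matrix also has many small singular values, and the stream is stored in finite precision. In the new basis, keys and values must be recovered from a rounded copy of the queries.

The literal reduction multiplies the power of the rounding noise by at least order $d$. This alone proves little, since one may choose another basis, accept a small bias, or refit every remaining weight. We ask how much precision the *best* query-free layer loses. The answer has two parts.

**(i) A quarter of the bits.** For Gaussian weights, a $b$-bit stream yields $3b/4+O(1)$ accurate output bits, up to $b=2\log_2h$. At very high precision the loss levels off at $\frac12\log_2h+\log_2\log(2d/h)+O(1)$ bits.

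**(ii) The last queries are the expensive ones.** If $g\ge1$ heads keep a learned query, the loss is $\min\{b/4,\frac12\log_2(h/g)\}+O(1)$ bits. Any fixed fraction of $W_Q$ short of the whole can be removed at bounded cost.

Section 2 states the results and Section 3 gives the optimal constructions. Section 4 discusses scope. The proofs are in Appendices A–C.

**Related work.** Query elimination is due to Graef (2024) for skipless networks and to Karbevski & Mijoski (2026) for networks with skips. Their theorems assume exact arithmetic. Zhao (2025) removes parameters using the per-head symmetry and measures a perplexity cost that grows from FP32 to BF16. Bento & Seabra (2026) and Koike-Akino (2026) use symmetries to find bases that quantise or compress well. We know of no earlier lower bound on the precision cost of eliminating a projection.

The closest precedent is in digital filtering, where Mullis & Roberts (1976) choose a state-space basis to minimise roundoff noise under a range constraint. We borrow that formulation, and our per-head gains adapt their construction.

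Exact identifiability of heads is known for one layer (Tran et al., 2025) and for full decoders (Konda, 2026, who does not treat stability). Robust uniqueness theorems for tensor decompositions (Bhaskara et al., 2014) lose factors polynomial in the rank, which would erase the effect studied here. Theorem 2.6 has no such loss. Its proof uses two existing ideas: identifying a network from the span of its derivatives (Fornasier et al., 2021), and decorrelating variables by conditioning on some of them (Montanari, 2008; Raghavendra & Tan, 2012).

## 2 The Precision Cost of the Reparametrisation

**Notation.** There are $h$ heads of dimension $k$, the width is $d=hk$, and the sequence length $n\ge2$ is fixed. Tokens are columns, so $Q,K,V\in\mathbb R^{d\times d}$ are the transposes of $W_Q,W_K,W_V$. The matrix $E_i\in\mathbb R^{k\times d}$ selects the $i$-th slice of coordinates, and $Q_i=E_iQ$, $K_i=E_iK$, $V_i=E_iV$. The target is the concatenation of the heads,

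$$F_t=\sum_{i=1}^hE_i^\top\sum_{s\le t}\operatorname{softmax}_s\!\Big(\frac{\langle Q_ix_t,K_ix_s\rangle}{\sqrt k}\Big)V_ix_s .$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Singular values $s_1\le s_2\le\cdots$ are listed in **increasing** order. Constants in $\lesssim$ and $\asymp$ are absolute, except that those in upper bounds on the error may depend on $n$.

**Definition 2.1 (Implementation).** Let $0<\sigma\le1$ and $0\le g\le h$. An *implementation with $g$ learned queries* consists of a matrix $\Theta\in\mathbb R^{d\times d}$ whose rows have norm at most $1$, and matrices $Q_j',K_j',V_j'\in\mathbb R^{k\times d}$ and $O_j'\in\mathbb R^{d\times k}$, with $Q_j'=E_j$ for $j>g$. Heads $j>g$ are called *query-free*. The implementation reads the stream $z_t=\Theta x_t+\sigma\xi_t$ and outputs

$$F_t'=\sum_{j=1}^hO_j'\sum_{s\le t}\operatorname{softmax}_s\!\Big(\frac{\langle Q_j'z_t,K_j'z_s\rangle}{\sqrt k}\Big)V_j'z_s .$$

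Its *error* is $\max_{t\le n}\frac1d\,\mathbb E|F_t-F_t'|^2$, where all $x_t,\xi_t$ are independent standard Gaussian vectors. Let $\mathrm{Err}_g(\sigma)$ be the infimum of the error over all such implementations.

Here $\Theta$ is the precomputation folded into the previous layer, and the bound on its rows fixes the dynamic range. Noise proportional to the scale of each coordinate, as in floating point, corresponds to unit rows. The other weights are unbounded and may depend arbitrarily on $Q,K,V$ and $\sigma$. No correspondence between the heads of the two layers is assumed.

**Theorem 2.2 (Precision law).** *There is an absolute constant $h_0$ with the following property. Let $h\ge h_0$, $k\ge1$, $0\le g\le h$ and $0<\sigma\le1$, and let $Q,K,V$ have independent $\mathcal N(0,1/d)$ entries. With probability at least $0.9$,*

$$\mathrm{Err}_g(\sigma)\asymp\sigma^2\,\Gamma(\rho),\qquad \Gamma(\rho)=\frac{\log^2\!\big(2+\frac1{h\rho}\big)}{\rho+\frac1h},\qquad \rho=\sqrt\sigma+\frac gh+\frac1d .$$

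*In particular, $\mathrm{Err}_0(\sigma)\asymp\sigma^{3/2}$ for $\sigma\ge h^{-2}$, whereas $\mathrm{Err}_h(\sigma)\asymp\sigma^2$.*

**Theorem 2.3 (Worst-case queries).** *Let $h,k,\sigma,K,V$ be as above. Each of the following holds with probability at least $0.9$.*

*(a) For any fixed $Q$ with $\|Q\|\le3$, invertible or not, $\mathrm{Err}_0(\sigma)\lesssim\sigma$.*

*(b) If $Q$ is independent of $K,V$, has independent $\mathcal N(0,1/\lfloor d/2\rfloor)$ entries in its first $\lfloor d/2\rfloor$ columns, and is zero elsewhere, then $\mathrm{Err}_0(\sigma)\gtrsim\sigma$.*

*Table 1.* Consequences for $\sigma=2^{-b}$. Bits lost means $\frac12\log_2(\mathrm{error}/\sigma^2)$, up to an additive constant.

| Implementation | Range | Error | Bits lost |
|---|---|---|---|
| All queries learned | all $b$ | $\sigma^2$ | $0$ |
| Literal reduction, $\Theta\propto Q$ | all $b$ | $\gtrsim\sigma^2d$ | $\ge\frac12\log_2d$ |
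| **Best query-free** | $b\le2\log_2h$ | $\sigma^{3/2}$ | $b/4$ |
| Best query-free | $b\ge2\log_2d$ | $\sigma^2h\log^2(2k)$ | $\frac12\log_2h+\log_2\log(2k)$ |
| Best with $g\ge1$ | all $b$ | $\sigma^2\min\{\sigma^{-1/2},h/g\}$ | $\min\{b/4,\frac12\log_2(h/g)\}$ |
| Best query-free, half-rank $Q$ | all $b$ | $\sigma$ | $b/2$ |

*Remark 2.4 (Parameters and bits).* In the range $b\le2\log_2h$, a query-free layer needs asymptotically $4/3$ as many bits per stream coordinate to reach a given accuracy. If weights and stream share one number format, its three matrices then occupy, to leading order, as much memory as the original four.

**Why refitting does not help.** The lower bounds must exclude layers that compute nearly the right function with entirely different heads.

**Definition 2.5.** Let $W_i$ be the $3k\times d$ matrix stacking $Q_i,K_i,V_i$. The target is *regular* if:

- **(R1)** every $W_i$ has singular values in $[\frac12,2]$, and $|\operatorname{tr}Q_iK_i^\top|\le\sqrt k$;
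- **(R2)** $\|W_iW_l^\top\|\le h^{-1/3}/16$ for $i\ne l$;
- **(R3)** $\|Q\|\le3$.

These conditions allow $Q$ to be singular. Put $\widehat\Theta=[\Theta,\ \sigma I_d]$ and $\widehat Q_i=[Q_i,\ 0]$, both acting on $(x,\xi)\in\mathbb R^{2d}$. Let $P_i$ project orthogonally onto the row space of $\widehat Q_i$. For $j>g$, let $P_j'$ project onto the row space of $E_j\widehat\Theta$. Then

$$\delta(i,j)=1-\tfrac1k\operatorname{tr}P_iP_j'$$

is the mean squared sine of the principal angles between these two query subspaces.

**Theorem 2.6 (Dimension-free stability of heads).** *Suppose a regular target has an implementation with $g$ learned queries and error at most $\varepsilon^2$. Then there are a set $G\subseteq\{g+1,\dots,h\}$ and an injection $\pi:G\to\{1,\dots,h\}$ such that*

$$\sum_{j\in G}\delta(\pi(j),j)\lesssim\varepsilon^2h,\qquad h-g-|G|\lesssim\varepsilon^2h\log(1+\sigma^{-2}).$$

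## 3 Optimal Implementations

Both constructions decode $\tilde x_t=\Theta^{-1}z_t$, use the keys $K_j\tilde x_t$ and values $V_j\tilde x_t$, and take $O_j'=E_j^\top$. A query-free head may use any linear function $B_jE_jz_t$ of its own slice as its query $\tilde q_{tj}$, since $B_j^\top$ can be absorbed into $K_j'$.

It is enough to arrange $\|E_j\Theta\|_F^2\le9k$ for every $j$. By the Schur–Horn theorem, a rotation inside each slice then equalises its row norms. Dividing $\Theta$ by $3$ meets the range constraint and amounts to tripling $\sigma$.

### 3.1 No Learned Queries: Lift the Spectrum, Then Rebalance Each Head

For $0<\tau\le1$, obtain $Q^\tau$ from $Q$ by raising every singular value below $\tau$ to $\tau$. Set

$$Z_j=(Q^\tau)^{-1}E_j^\top,\qquad D_j=\Big(\tfrac12I_k+\tfrac k2\,\frac{(Z_j^\top Z_j)^{1/2}}{\|Z_j\|_*}\Big)^{1/2},$$

$$\Theta=\operatorname{diag}(D_1,\dots,D_h)\,Q^\tau,\qquad \tilde q_{tj}=D_j^{-1}E_jz_t. \tag{1}$$

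Since $\|D_j\|_F^2=k$, this is admissible when $\|Q\|\le3$.

The exponent $3/2$ comes from a balance. A fraction of order $\tau$ of the singular values moves by at most $\tau$, which costs $\tau^3$. The remaining noise costs $\sigma^2/\tau$. The two agree at $\tau=\sqrt\sigma$. The gains $D_j$ matter only when $\tau<1/h$, that is, when the weak directions are fewer than the coordinates of one head.

### 3.2 Some Learned Queries: Store What the Other Heads Miss

Let $Q_{>g}$ stack $Q_{g+1},\dots,Q_h$. Take $E_j\Theta=Q_j$ for $j>g$, and fill the first $gk$ rows of $\Theta$ with an orthonormal basis of $\ker Q_{>g}$. Use $\tilde q_{tj}=E_jz_t$ for $j>g$ and $\tilde q_{tj}=Q_j\tilde x_t$ for $j\le g$.

## 4 Discussion and Conclusion

**Interpretation.** Noise in the stream is invariant under rotations but not under all of $\mathrm{GL}(d)$, so it breaks the symmetry that makes $W_Q$ redundant. A learned query lets the stream stay well conditioned while the heads read correlated features. With $W_Q=I_d$, those correlations must be stored in the stream itself.

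**Scope.** The results concern one attention layer, isotropic Gaussian tokens, a linear precomputation and independent additive noise. Composing the target with a well-conditioned $W_O$ changes only the constants. Nonlinear precomputation, rounding with error feedback and rotary embeddings are not covered.

The lower bounds use the first two positions. They therefore control the worst position, or the average at fixed $n$, but not the late positions of a long context. The constants, including $h_0$, are not optimised, so the theorems are scaling laws and not numerical predictions. They concern reproducing a given layer and do not contradict the success of query-free models trained from scratch.

**Conclusion.** Fixing $W_Q=I_d$ is free in exact arithmetic. At moderate precision it costs a quarter of the bits for a random layer and half in the worst case, however the other weights are refitted. For a random layer, keeping a small fixed fraction of the queries reduces the cost to a constant number of bits.

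## A Analysis of the Constructions

### A.1 Gaussian Matrices

We use three standard facts.

**(G1)** A $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries has $s_a\asymp a/d$ for all $a$ simultaneously, with probability at least $0.99$. Szarek (1991) proves this for each $a\le d/2$ with failure probability $Ce^{-ca^2}$. The remaining small and large indices follow from monotonicity, the bound $\mathbb P(s_1\le t/d)\lesssim t$ (Edelman, 1988), and (G2).

**(G2)** For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Orthonormalising Gaussian columns shows that a $k\times r$ corner of a Haar orthogonal $d\times d$ matrix has expected squared operator norm $O((k+r)/d)$.

**(G3)** For a standard Gaussian $q\times p$ matrix $A$ with $p\ge q+2$, the inverse Wishart mean gives $\mathbb E\operatorname{tr}(AA^\top)^{-1}=q/(p-q-1)$.

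For example, the literal reduction has error of order $\sigma^2\|VQ^{-1}\|_F^2/d$ at the first position. By (G1) and the independence of $V$, this is $\gtrsim\sigma^2d$, as in Table 1.

### A.2 From Decoding Error to Output Error

**Lemma A.1.** *Fix $Q$ with $\|Q\|\le3$ and use either construction of Section 3. Let*

$$e=\frac1d\Big(\mathbb E|\tilde x_t-x_t|^2+\sum_j\mathbb E|\tilde q_{tj}-Q_jx_t|^2\Big).$$

*With probability at least $0.99$ over Gaussian $K,V$, the error is $\lesssim e(1+e)$.*

*Proof.* Fix $t$ and $j$, and write $q=Q_jx_t$ and $\tilde q=\tilde q_{tj}$. Let $p_s,\tilde p_s$ be the two sets of attention weights and $\Delta_s$ the difference of the logits. Averaged over $V_j$, the squared error of the head is $\frac kd|\sum_s\tilde p_s\tilde x_s-\sum_sp_sx_s|^2$. Since $\|\tilde p-p\|_1\le2\max_s|\Delta_s|$, the norm here is at most

$$\sum_s|\tilde x_s-x_s|+2\sum_s|\Delta_s|\sum_s|x_s| .$$

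Given the tokens and the noise, $\Delta_s$ is a centred Gaussian function of $K_j$, with variance

$$\frac{\|\tilde q\tilde x_s^\top-qx_s^\top\|_F^2}{kd}\le\frac{2\big(|\tilde q-q|^2|\tilde x_s|^2+|q|^2|\tilde x_s-x_s|^2\big)}{kd}.$$

Apply Hölder's inequality and the equivalence of the second and sixth moments of the norm of a Gaussian vector. As $\mathbb E|q|^2\le9k$ and $\mathbb E|\tilde x_s|^2\lesssim d(1+e)$, the mean squared error of the head is

$$\lesssim\tfrac kd\,\mathbb E|\tilde x_t-x_t|^2+(1+e)\,\mathbb E|\tilde q-q|^2 .$$

Sum over $j$ and $t$, divide by $d$, and apply Markov's inequality. ∎

### A.3 Proof of the Upper Bounds

In construction (1), $\|D_j^{-1}\|^2\le2$, so

$$e\lesssim\tfrac1d\|Q^\tau-Q\|_F^2+\sigma^2+\tfrac{\sigma^2}d\|\Theta^{-1}\|_F^2 .$$

Moreover, $\|\Theta^{-1}\|_F^2=\sum_j\|Z_jD_j^{-1}\|_F^2\le\frac2k\sum_j\|Z_j\|_*^2$.

Write $s_a'=\max\{s_a(Q),\tau\}$ and $Z_j=\sum_av_a(E_jy_a)^\top/s_a'$, where $y_a$ and $v_a$ are the left and right singular vectors of $Q$. Note that $\sum_j|E_jy_a|^2=1$. For the terms $a\le k$, use the triangle inequality and then Minkowski's inequality in $j$. The remaining terms form a matrix of rank at most $k$, whose nuclear norm is at most $\sqrt k$ times its Frobenius norm. This gives

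$$\frac{\|\Theta^{-1}\|_F^2}{d}\lesssim\frac1{kd}\Big(\sum_{a\le k}\frac1{s_a'}\Big)^2+\frac1d\sum_{a>k}\frac1{s_a'^2}. \tag{2}$$

The right side is always $\lesssim\tau^{-2}$. Taking $\tau=\sqrt\sigma$ gives $e\lesssim\sigma$ and proves Theorem 2.3(a).

For Gaussian $Q$, (G1) gives $\|Q^\tau-Q\|_F^2\lesssim\tau^3d$ and $s_a'\gtrsim\tau'+a/d$, where $\tau'=\tau+1/d$. Comparing sums with integrals bounds (2) by a constant times

$$h\log^2\!\Big(1+\frac1{h\tau'}\Big)+\frac1{\tau'+1/h}\lesssim\Gamma(\tau').$$

Hence $e\lesssim\tau^3+\sigma^2\Gamma(\tau')$. Put $\theta=h\sqrt\sigma$.

- If $\theta\ge1$, take $\tau=\sqrt\sigma$.
- If $\theta<1$, take $\tau=\theta^{4/3}/h$. Then $\tau^3=\sigma^2h$ and $h\tau'\ge((\theta+1/k)/2)^{4/3}$.

In both cases $e\lesssim\sigma^2\Gamma(\sqrt\sigma+1/d)$. This is $\lesssim\sigma^2\Gamma(\rho)$ whenever $g/h\le\sqrt\sigma+1/d$.

Otherwise $gk\ge2$ and $\Gamma(\rho)\asymp h/g$, and we use Section 3.2. By (G3) and Markov's inequality, with probability at least $0.99$,

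$$\|\Theta^{-1}\|_F^2=gk+\operatorname{tr}(Q_{>g}Q_{>g}^\top)^{-1}\lesssim dh/g .$$

Thus $e\lesssim\sigma^2h/g$.

Finally, $\Gamma(\rho)\lesssim1/\rho$, so

$$\sigma^2\Gamma(\rho)\lesssim\sigma^{3/2}\le\min\{1,\rho^3\}. \tag{3}$$

In particular $e\lesssim1$, and Lemma A.1 gives the upper bound of Theorem 2.2. ∎

## B Stability of Heads

This appendix proves Theorem 2.6.

**Setup.** We work in the space of $d\times2d$ matrices with the Frobenius inner product. Write $\Pi_A$ for the orthogonal projection onto a subspace $A$, and $R\otimes P$ for the operator $H\mapsto RHP$.

Let $R_i=E_i^\top E_i$. Let $R_j'$ be an orthogonal projection of rank $k$ whose range contains that of $O_j'$. For $j\le g$, let $P_j'$ be an orthogonal projection of rank $k$ whose range contains the row space of $Q_j'\widehat\Theta$. Define

$$S_i=\operatorname{range}(R_i\otimes P_i),\quad S_j'=\operatorname{range}(R_j'\otimes P_j'),\quad S=\bigoplus_iS_i,\quad S'=\sum_jS_j'.$$

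The $S_i$ are mutually orthogonal, and $\dim S'\le hk^2=\dim S$. Put $f=\operatorname{tr}[(I-\Pi_{S'})\Pi_S]$. The dimension inequality implies

$$\operatorname{tr}[(I-\Pi_S)\Pi_A]\le f\qquad\text{for every subspace }A\subseteq S'. \tag{4}$$

By (R1) and (R2), all principal angles between the row spaces of $W_i$ and $W_l$, $i\ne l$, have cosine at most $h^{-1/3}/4$.

### B.1 Close Functions Have Close Spans

**Lemma B.1.** $f\lesssim\varepsilon^2hk^2$.

*Proof. Step 1 (differentiate along a common shift).* Let $\hat x_t=(x_t,\xi_t)$. The vectors $u=(\hat x_1+\hat x_2)/\sqrt2$ and $w=(\hat x_2-\hat x_1)/\sqrt2$ are independent standard Gaussians. Pad $K_i,V_i$ with zeros as for $\widehat Q_i$, and put $q_i=\widehat Q_iw$, $\kappa_i=\widehat K_iw$ and $v_i=\widehat V_iw$. Then

$$\sqrt2F_2=\sum_iE_i^\top\Big[\widehat V_iu+\tanh\Big(\frac{\langle\widehat Q_iu+q_i,\kappa_i\rangle}{2\sqrt k}\Big)v_i\Big].$$

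The Jacobian in $u$, averaged over $u$, is a constant matrix plus

$$T(w)=\frac1{\sqrt k}\sum_i\alpha(\beta_i,\nu_i)\,E_i^\top v_i\kappa_i^\top\widehat Q_i\in S .$$

Here $\beta_i=\langle q_i,\kappa_i\rangle/\sqrt k$, $\nu_i=|Q_i^\top\kappa_i|/\sqrt k$, and $\alpha(\beta,\nu)=\frac12\mathbb E\operatorname{sech}^2((\beta+\nu\zeta)/2)$ with $\zeta\sim\mathcal N(0,1)$.

The same calculation for $\sqrt2F_2'$ gives a constant matrix plus an element of $S'$. An averaged Jacobian is the first Hermite coefficient in $u$. Apply Bessel's inequality, project away from $S'$, and take the variance in $w$:

$$2\varepsilon^2d\ge\operatorname{tr}[(I-\Pi_{S'})\operatorname{Cov}T].$$

It remains to show that $\operatorname{Var}\langle H,T\rangle\gtrsim\|H\|_F^2/k$ for $H\in S$. We have $\sqrt k\langle H,T\rangle=\sum_i\varphi_i$, where

$$\varphi_i=\alpha(\beta_i,\nu_i)\,v_i^\top C_i\kappa_i,\qquad C_i=E_iH\widehat Q_i^\top,\qquad\|C_i\|_F\ge\tfrac12\|E_iH\|_F .$$

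Let $\psi_i$ be the part of $\varphi_i$ of Hermite degree at least $3$.

*Step 2 (one head).* We show that $\mathbb E\psi_i^2\gtrsim\|C_i\|_F^2$, dropping the index $i$. By (R1), $v$ is a linear function of $(q,\kappa)$ plus an independent Gaussian $v^\circ$ with covariance at least $I/4$. The function $\psi$ is $\varphi$ minus a polynomial of degree at most $2$ in $(q,\kappa,v^\circ)$. Its odd part in $v^\circ$ is therefore $\langle v^\circ,\alpha C\kappa-\ell(q,\kappa)\rangle$ for some affine map $\ell$. Hence

$$\mathbb E\psi^2\ge\tfrac14\,\mathbb E|\alpha(\beta,\nu)C\kappa-\ell(q,\kappa)|^2 .$$

Condition on $\kappa$. Then $\beta$ is Gaussian, with mean $\mu$ and standard deviation $\lambda$ say, and $\mathbb E[\ell\mid\beta,\kappa]$ is affine in $\beta$. So the conditional expectation of the squared norm is at least $|C\kappa|^2\,\Phi(\mu,\lambda,\nu)$, where $\Phi$ is the squared distance from $\alpha(\cdot,\nu)$ to the affine functions in $L^2(\mathcal N(\mu,\lambda^2))$. For $\lambda>0$, $\Phi$ is continuous. It is also positive, because $\alpha(\cdot,\nu)$ is positive and vanishes at infinity.

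By (R1), $\lambda$ and $\nu$ lie within a factor $2$ of $|\kappa|/\sqrt k$, the covariance of $\kappa$ lies between $I/4$ and $4I$, and $\mathbb E\mu^2\le\mathbb E\beta^2\le33$. With probability at least $0.99$, the triple $(\mu,\lambda,\nu)$ therefore lies in a fixed compact subset of $\{\lambda>0\}$, on which $\Phi\gtrsim1$. Since $\mathbb E|C\kappa|^4\le3(\mathbb E|C\kappa|^2)^2$, the complementary event carries at most a fraction $\sqrt{0.03}$ of $\mathbb E|C\kappa|^2$. Thus $\mathbb E\psi^2\gtrsim\mathbb E|C\kappa|^2\ge\|C\|_F^2/4$.

*Step 3 (different heads).* The degree-$r$ Hermite tensor of $\psi_i$ lies in the $r$-th tensor power of the row space of $W_i$. Only $r\ge3$ occurs, so for $i\neq l$,

$$|\mathbb E\psi_i\psi_l|\le\frac{\|\psi_i\|_2\|\psi_l\|_2}{64h}.$$

Therefore $\operatorname{Var}\sum_i\varphi_i\ge\mathbb E(\sum_i\psi_i)^2\ge\frac12\sum_i\mathbb E\psi_i^2\gtrsim\|H\|_F^2$. ∎

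### B.2 Roughly Matched Heads Are Accurately Matched

Put $\delta_0=1/512$. A *matching* is a set $G$ of query-free heads with an injection $\pi$ such that $\delta_j:=\delta(\pi(j),j)\le\delta_0$ for all $j\in G$. Put $\eta_j=1-\frac1k\operatorname{tr}R_{\pi(j)}R_j'$.

**Lemma B.2.** *Every matching satisfies $k^2\sum_{j\in G}(\delta_j+\eta_j/8)\le64f$.*

*Proof.* Let $\Sigma$ map the external orthogonal sum $\bigoplus_{j\in G}S_j'$ to $S'$ by $(H_j)\mapsto\sum_jH_j$. Split it into three maps:

$$\sum_jH_jP_{\pi(j)}+\sum_jR_{\pi(j)}H_j(I-P_{\pi(j)})+\sum_j(I-R_{\pi(j)})H_j(I-P_{\pi(j)}).$$

The first has norm at most $\|\sum_iP_i\|^{1/2}\le2\|Q\|\le6$. The second has norm at most $1$. The third, $\Sigma_3$, has $\|\Sigma_3\|_F^2=k^2\sum_j\delta_j\eta_j$.

Let $\Pi$ project onto the right singular vectors of $\Sigma_3$ with singular value above $1$. Then $\|\Pi\|_F\le\|\Sigma_3\|_F$, so $\|\Sigma\Pi\|_F\le8\|\Sigma_3\|_F$. Also $\|\Sigma(I-\Pi)\|\le8$. With (4), this gives

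$$\|(I-\Pi_S)\Sigma\|_F^2\le64f+64k^2\delta_0\sum_j\eta_j. \tag{5}$$

The left side equals $k^2\sum_{j\in G}\sum_ir_{ij}\,\delta(i,j)$, where the weights $r_{ij}=\frac1k\operatorname{tr}R_iR_j'$ sum to $1$ over $i$. For $i\ne\pi(j)$ we have $\|P_i+P_{\pi(j)}\|\le5/4$, and so $\delta(i,j)\ge3/4-\delta_j\ge1/2$. The inner sum is thus at least $(1-\eta_j)\delta_j+\eta_j/2\ge\delta_j+\eta_j/4$. Substitute this into (5). ∎

### B.3 Almost Every Head Is Matched

A span can be close to $S$ without its generators being close to $S$, because nearly parallel generators can cancel. The noise limits such cancellation: each query-free head reads noise coordinates that no other query-free head reads.

**Lemma B.3.** *Let $(G,\pi)$ be a matching that cannot be extended, and let $J$ be the set of the remaining query-free heads. Then $|J|k^2\lesssim f\Lambda$, where $\Lambda=\log(1+\sigma^{-2})$.*

*Proof.* Assume $m=|J|\ge1$. For $B\subseteq J$, put $S'_B=\sum_{j\in G\cup B}S_j'$. For $j\in J\setminus B$, let $N_j$ be the orthogonal projection of $S_j'$ onto $(S_B')^\perp$.

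*Step 1 (choose $B$ so that the $N_j$ overlap little).* A basis of $S_j'$ is given by the matrices $o\,\vartheta^\top$, where $o$ runs over an orthonormal basis of the range of $R_j'$ and $\vartheta^\top$ over the rows of $E_j\widehat\Theta$. Let $L(j\mid B)$ be the log-determinant of the Gram matrix of their projections onto $(S_B')^\perp$.

These basis vectors have squared norm at most $1+\sigma^2$. On the noise coordinates of slice $j$, where all of $S_B'$ vanishes, they form $\sigma$ times an orthonormal system. Hence the $S_j'$ with $j>g$ are linearly independent, $\dim N_j=k^2$, and

$$k^2\log\sigma^2\le L(j\mid B)\le k^2\log(1+\sigma^2).$$

For distinct $j,l\in J\setminus B$, let $\theta_a$ be the principal angles between $N_j$ and $N_l$. Then

$$L(j\mid B)-L(j\mid B\cup\{l\})=-\sum_a\log(1-\cos^2\theta_a)\ge\operatorname{tr}\Pi_{N_j}\Pi_{N_l}.$$

Suppose $m\ge2$. Average over $B$ of a given size and over $j,l$, then sum over the sizes $0,\dots,\lfloor m/2\rfloor-1$. The left sides telescope to at most $k^2\Lambda$. So some $B$ with $|B|\le m/2$ has $\sum_{j\ne l}\operatorname{tr}\Pi_{N_j}\Pi_{N_l}\le3mk^2\Lambda$. Fix this $B$, or take $B=\emptyset$ if $m=1$. Since $\Lambda\ge\log2$,

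$$\Big\|\sum_{j\in J\setminus B}\Pi_{N_j}\Big\|_F^2\le5mk^2\Lambda. \tag{6}$$

*Step 2 (three small traces).* Let $N=S_J'\cap(S_B')^\perp$, which contains every $N_j$. Let $R$ project onto the sum of the ranges of the $R_j'$ with $j\in G\cup B$. Let $S_\pi=\bigoplus_{i\in\pi(G)}S_i$. We claim that

$$Y=\Pi_N\big[(I-\Pi_S)+\Pi_{S_\pi}+R\otimes I\big]\Pi_N$$

has trace $O(f)$.

The first term has trace at most $f$, by (4).

For the second, $N$ is orthogonal to $S_j'$ when $j\in G$. Hence

$$\operatorname{tr}\Pi_N\Pi_{S_{\pi(j)}}\le k^2-\operatorname{tr}\Pi_{S_j'}\Pi_{S_{\pi(j)}}\le k^2(\delta_j+\eta_j),$$

and Lemma B.2 applies.

For the third, $\Pi_0=R\otimes I-\Pi_{S_B'}$ is an orthogonal projection. By (4),

$$\operatorname{tr}\Pi_0\Pi_S\le k\operatorname{rank}R-(\dim S_B'-f)\le f,$$

because $\operatorname{rank}R\le k|G\cup B|$ and $\dim S_B'=k^2|G\cup B|$. Therefore

$$\operatorname{tr}[\Pi_N(R\otimes I)]=\|\Pi_0\Pi_N\|_F^2\le2\|\Pi_0\Pi_S\|_F^2+2\|(I-\Pi_S)\Pi_N\|_F^2\le4f .$$

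This proves the claim. Since $0\preceq Y\preceq3I$, also $\|Y\|_F^2\lesssim f$.

*Step 3 (extend the matching).* By (6) and Cauchy–Schwarz, some $j\in J\setminus B$ satisfies

$$\gamma:=\frac{\operatorname{tr}\Pi_{N_j}Y}{k^2}\lesssim\sqrt{\frac{f\Lambda}{mk^2}}. \tag{7}$$

Let $S_*=\bigoplus_{i\notin\pi(G)}S_i$. The first two terms of $Y$ give $\|(I-\Pi_{S_*})\Pi_{N_j}\|_F^2\le\gamma k^2$.

The operator $(I-R)\otimes I$ annihilates $S_B'$. It therefore maps $N_j$ into $A=\operatorname{range}(R''\otimes P_j')$, where $R''$ is an orthogonal projection of rank $k$ whose range contains that of $(I-R)R_j'$. The third term of $Y$ then gives $\|(I-\Pi_A)\Pi_{N_j}\|_F^2\le\gamma k^2$. As $\dim A=\dim N_j$, the same bound holds with $A$ and $N_j$ exchanged.

By the triangle inequality, $\|(I-\Pi_{S_*})\Pi_A\|_F^2\le4\gamma k^2$. Equivalently,

$$1-4\gamma\le\sum_{i\notin\pi(G)}\frac{\operatorname{tr}R_iR''}k\big(1-\delta(i,j)\big)\le1-\min_{i\notin\pi(G)}\delta(i,j).$$

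The matching cannot be extended, so $4\gamma>\delta_0$. With (7), this proves the lemma. ∎

*Proof of Theorem 2.6.* Extend the empty matching until no extension is possible, and combine Lemmas B.1–B.3. ∎

## C Proof of the Lower Bounds

### C.1 Random Targets Are Regular

We need one further property, for an absolute constant $c_0>0$.

**(R4)** Whenever $I\subseteq\{1,\dots,h\}$ has $|I|\ge(1-c_0)h$, the matrix stacking $V$ and the $Q_i$ with $i\in I$ has least singular value at least $c_0$.

**Lemma C.1.** *For $h\ge h_0$, the targets of Theorems 2.2 and 2.3(b) satisfy (R1)–(R4) with probability at least $0.99$.*

*Proof.* By (G2) and a union bound, the rows of $W_i$ and $W_l$ together have Gram matrix $I+O(\sqrt{(k+\log h)/d})$ in operator norm, for all $i\ne l$. In the half-rank model, apply (G2) separately to the two groups of columns. Given $K$, each $\operatorname{tr}Q_iK_i^\top$ is a centred Gaussian of variance $O(1/h)$. These facts give (R1) and (R2) for large $h$. Also $\|Q\|,\|V\|\le3$ by (G2).

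For (R4), fix $I$ with $|I|\ge0.9h$, and let $Q_I$ stack the $Q_i$ with $i\in I$. In the full-rank model the stacked matrix has at least $1.9d$ rows. By (G2), its least singular value exceeds a constant except with probability $2e^{-cd}$. In the half-rank model, split $x=(x',x'')$ along the two groups of columns. Then (G2) gives $|Q_Ix|\ge c|x'|$ and $|Vx|\ge c|x''|-3|x'|$ for all $x$, with exponentially small failure probability, and the same conclusion follows. For small $c_0$ there are at most $e^{cd/2}$ admissible sets $I$, so a union bound finishes the proof. ∎

### C.2 Small Singular Values Force Noise

Let $\mathcal L_r$ be the span of the left singular vectors of $Q$ belonging to $s_1,\dots,s_r$. The quantity

$$\omega_r=k\sum_i\|E_i\Pi_{\mathcal L_r}\|^2$$

controls how much these weak directions can be amplified by gains acting inside the heads.

**Proposition C.2.** *Let a target satisfy (R1)–(R4), and let an implementation have error $\varepsilon^2$. Take $G$ from Theorem 2.6, and suppose that $d_0:=(h-|G|)k\le c_0d$. Then, for every $r\le d$,*

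$$\sum_{1\le a\le(r-d_0)/2}\frac1{s_{2a+d_0}(Q)+\varepsilon\sqrt{d/a}}\lesssim\frac\varepsilon\sigma\sqrt{d\,\omega_r}. \tag{8}$$

*Proof. Step 1 (the token can be decoded).* Let $P$ project onto the row space of $\widehat\Theta$. At the first position, $F_1=Vx_1$ and $F_1'$ is linear in $z_1$. Hence $\|[V,0](I-P)\|_F^2\le\varepsilon^2d$. By Theorem 2.6,

$$\sum_{j\in G}\|\widehat Q_{\pi(j)}(I-P)\|_F^2\le4k\sum_{j\in G}\delta_j\lesssim\varepsilon^2d .$$

Now (R4) gives $\|[I,0](I-P)\|_F^2\lesssim\varepsilon^2d$. The left side equals $\sigma^2\operatorname{tr}(\Theta\Theta^\top+\sigma^2I)^{-1}$. Writing $+$ for the pseudoinverse, we obtain

$$\|\widehat\Theta^+\|_F\lesssim\varepsilon\sqrt d/\sigma. \tag{9}$$

*Step 2 (factor the stream).* For $j\in G$, move the principal vectors of the range of $P_{\pi(j)}$ to those of the range of $P_j'$. This turns $\widehat Q_{\pi(j)}$ into a matrix $\widetilde Q_j$ with the same singular values, with row space the range of $P_j'$, and with $\|\widetilde Q_j-\widehat Q_{\pi(j)}\|_F^2\le8k\delta_j$. Thus $E_j\widehat\Theta=D_j\widetilde Q_j$ for an invertible $D_j$. The range constraint and (R1) give $\|D_j\|_F^2\le8k$.

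Let the columns of $Y$ be an orthonormal basis of the vectors in $\mathcal L_r$ that vanish on the slices outside $\pi(G)$. Define

$$M=\sum_{j\in G}(E_{\pi(j)}Y)^\top\widetilde Q_j,\qquad Z=\sum_{j\in G}E_j^\top D_jE_{\pi(j)}Y .$$

Then $\|Z\|_F^2\le8\omega_r$. Since $\widehat\Theta\widehat\Theta^+=I$, we have $M\widehat\Theta^+Z=Y^\top Y=I$. So $M^+=(M^+M)\widehat\Theta^+Z$, and (9) gives

$$\sum_a\frac1{s_a(M)}=\|M^+\|_*\le\|\widehat\Theta^+\|_F\|Z\|_F\lesssim\frac\varepsilon\sigma\sqrt{d\,\omega_r}. \tag{10}$$

*Step 3 (bound the singular values of $M$).* We have $M=Y^\top[Q,0]+\Delta$ with $\|\Delta\|_F\lesssim\varepsilon\sqrt d$. If $2a+d_0\le r$, the vectors $y$ with $Yy\in\mathcal L_{2a+d_0}$ form a space of dimension at least $2a$. On a subspace of it of dimension at least $a$, we also have $|\Delta^\top y|\le\|\Delta\|_F|y|/\sqrt a$. By the min–max principle,

$$s_a(M)\le s_{2a+d_0}(Q)+\|\Delta\|_F/\sqrt a .$$

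Substitute this into (10). ∎

### C.3 Completion of the Proofs

**A baseline.** Write $F_1'=Az_1$. Then $\|V-A\Theta\|_F^2+\sigma^2\|A\|_F^2\le\varepsilon^2d$. By (G1) for $V$,

$$d\lesssim\|V\|_*\le\sqrt d\,\|V-A\Theta\|_F+\|A\|_F\|\Theta\|_F\le2\varepsilon d/\sigma .$$

So every implementation has error $\gtrsim\sigma^2$. This proves the lower bound of Theorem 2.2 when $\rho$ exceeds a small absolute constant, and Theorem 2.3(b) when $\sigma$ does. We may now assume these quantities are small.

**Theorem 2.2.** Consider an implementation with error $\varepsilon^2\le\sigma^2\Gamma(\rho)$; for any other there is nothing to prove. By (3), $\varepsilon^2\lesssim\sigma^{3/2}\le\rho^3$. Theorem 2.6 gives

$$d_0\le gk+C\sigma^{3/2}\log(1+\sigma^{-2})\,d\le C_1\rho d$$

for an absolute constant $C_1$.

Set $r=\lceil(C_1+8)\rho d\rceil+2k$, which does not depend on the implementation. For small $\rho$ and large $h$, we have $r\le d$ and $d_0\le c_0d$. The subspace $\mathcal L_r$ is uniformly distributed. By (G2) and Markov's inequality, with probability at least $0.99$,

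$$\omega_r\lesssim r+k\lesssim d(\rho+1/h).$$

The sum in (8) includes every integer $a$ with $\rho d\le a\le4\rho d+k$. For these $a$, both $s_{2a+d_0}(Q)$ and $\varepsilon\sqrt{d/a}$ are $\lesssim a/d$, by (G1) and $\varepsilon^2\lesssim\rho^3$. Since $\rho d\ge1$, (8) yields

$$d\log\Big(2+\frac1{h\rho}\Big)\lesssim\frac\varepsilon\sigma\,d\,\sqrt{\rho+\frac1h}.$$

This is $\varepsilon^2\gtrsim\sigma^2\Gamma(\rho)$. The exceptional events here and in Appendix A have total probability below $0.1$. ∎

**Theorem 2.3(b).** We may assume $\varepsilon^2\le\sigma$. For small $\sigma$, Theorem 2.6 gives $d_0\le\min\{c_0,1/8\}\,d$. Take $r=d$, so that $\omega_r=d$. The rank of $Q$ is at most $d/2$, so $s_{2a+d_0}(Q)=0$ for $a\le d/8$. The left side of (8) is therefore $\gtrsim d/\varepsilon$, while the right side is $\varepsilon d/\sigma$. Hence $\varepsilon^2\gtrsim\sigma$. ∎
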